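# Complexity of Approximate Finite-Horizon Planning: A Trichotomy for Fixed Information Structures

Claude

*Autonomous unpublished manuscript*

The difficulty of controlling a stochastic system depends on who knows what at the time of each decision. This pattern of knowledge can be drawn as an influence diagram. We consider every fixed diagram in which decisions observe only chance variables and each decision has its own rule. The input consists of the ranges of the variables, the probabilities, and rewards in $[-1,1]$. We classify the complexity of approximating the optimal expected reward within a constant additive error. For each diagram, either the optimum is computable exactly in polynomial time; or it is approximable in quasi-polynomial time but, for some error and assuming the Exponential Time Hypothesis, not in polynomial time; or it is NP-hard to approximate within some error. A finite test on the diagram tells which case holds. When the system is described by circuits, approximation is in the polynomial hierarchy in the first two cases and NEXP-complete in the third.

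Categories and Subject Descriptors: F.1.3 [**Computation by Abstract Devices**]: Reducibility and completeness; G.3 [**Probability and Statistics**]: *Markov processes*; I.2.8 [**Artificial Intelligence**]: Problem Solving, Control Methods, and Search

Additional Key Words and Phrases: Influence diagrams, decentralized control, approximation, free games, succinct representations

## 1. INTRODUCTION

Large systems are seldom run by someone who knows everything. The night shift in a hospital inherits a chart that records only part of what the day shift saw. Two power stations serve one grid, and each reads its own instruments. Such controllers can agree on a plan beforehand, but each must carry it out using only the information at hand.

Mundhenk, Goldsmith, Lusena, and Allender [2000] determined the complexity of finding good plans for many combinations of observability, policy type, and representation in finite-horizon Markov decision processes (MDPs). They left two broad issues open. Their tables showed no general pattern. Also, most entries were hardness results, which raised the question of what a planner can still hope to do. We take up both issues by asking for which patterns of information a nearly optimal policy can be found.

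**Information structures.** We describe a pattern by a directed acyclic graph of chance variables and decisions, with a list of the sets of variables on which rewards depend. Fully observable, unobservable, and partially observable MDPs (POMDPs) of a given horizon are examples, under time-dependent or history-dependent policies. So are processes with several controllers, delayed messages, or partial memory. As in a POMDP, a decision sees only chance variables, and learns of other actions through their effects. Each decision has its own rule, so we do not treat stationarity constraints.

We fix the diagram, and with it the horizon. The numbers of states, observations, and actions are unbounded.

**Approximation.** Rewards lie in $[-1,1]$, and we accept an additive error $\varepsilon$. This separates problems that look alike under exact optimization. If two controllers see independent variables and share a reward, exact optimization is NP-hard but approximation takes quasi-polynomial time. If the variables are correlated, approximation is NP-hard too. In a general diagram, correlations can be created by hidden states, by shared observations, and by the policy itself, and many of them are harmless. The task is to say exactly which ones matter.

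**Representation.** A *flat* instance gives probabilities and rewards by tables, and a *compressed* instance gives them by circuits. A compressed instance resembles a proof system whose provers are the decisions. From this viewpoint, we identify the arrangements of provers that can simulate general two-prover proofs, and show that all the others stay within the polynomial hierarchy.

**Results overview.** There are just two obstacles. In a *bottleneck*, a decision would benefit from a variable that it does not see, and an earlier decision that sees the variable can signal to it. In a *correlated fork*, several interacting decisions each need part of a chain of dependent variables, but no link of the chain is common to them all. A diagram with either feature is *obstructed*, and every other diagram is *free*. Among the free diagrams are the *nested* ones, in which interacting decisions need comparable sets of observations. Section 2.4 gives the definitions.

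| diagram | flat, exact | flat, error $\varepsilon$ | compressed, error $\varepsilon$ |
|---|---|---|---|
| nested | in P | in P | in PH |
| free, not nested | NP-complete | quasi-polynomial; not in P under ETH | in PH |
| obstructed | NP-complete | NP-complete | NEXP-complete |

*Table 1. Summary of Theorems 4.6, 5.6, 5.8, 6.1, and 6.2. Upper bounds hold for every fixed $\varepsilon>0$. Lower bounds hold for some $\varepsilon>0$ depending on the diagram.*

The main contribution is the approximation scheme for all free diagrams, together with the proof that every other diagram is hard. The scheme is a form of dynamic programming. It eliminates a decision by having it respond to a short list of sample scenarios. The list is chosen by new, less informed decision makers, who are later eliminated in turn.

Section 2 gives definitions and Section 3 reviews earlier work. Sections 4 and 5 treat obstructed and free diagrams. Section 6 identifies the polynomial cases and applies the classification to Markov decision processes.

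## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 Complexity Classes

We use P, NP, NEXP, and the polynomial hierarchy PH. The Exponential Time Hypothesis (ETH) says that 3SAT on $n$ variables requires time $2^{\Omega(n)}$.

Our reductions start from a standard form of the PCP theorem. A *projection game* consists of a distribution $\mu$ on $\mathbb Z_Q\times\mathbb Z_Q$ with uniform marginals, and a function $\varphi(x,y,\alpha)$ with values in $\{0,1\}^\ell\cup\{\bot\}$. Strategies $F,F':\mathbb Z_Q\to\{0,1\}^\ell$ *win* on $(x,y)$ if $\varphi(x,y,F(x))=F'(y)$.

**Lemma 2.1.** *For some $\gamma>0$, it is NP-hard to distinguish projection games that can always be won from those in which all strategies lose with probability at least $\gamma$. If $\mu$ and $\varphi$ are given by circuits, this is NEXP-hard.*

*Proof.* Appending independent random strings to questions does not change the value of a game. So it suffices to make each question uniform on a set of known size. For NP, take the clause-versus-variable game for gap 3SAT with five occurrences of each variable [Feige 1998].

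For NEXP, we recall the usual construction to exhibit the marginals. Take a polynomial-time verifier making $q$ nonadaptive queries to a proof indexed by $\{0,1\}^m$, with perfect completeness and soundness $1/2$ [Babai et al. 1991]. Let $\mathbb F$ be a prime field of sufficiently large polynomial size. The second player is asked for the multilinear extension of the proof at a point $y\in\mathbb F^m$. With equal probability, the first player receives one of the following.

- A random parametrized line. The answer is a univariate polynomial of degree at most $m$.
- The verifier's coins and a random point $z$. These define a curve of degree at most $q$ through $z$ at parameter $0$ and through the queries at $1,\dots,q$. The answer is a polynomial of degree at most $qm$ whose values at $1,\dots,q$ are bits that the verifier accepts.

The point $y$ is taken at a random parameter, outside $1,\dots,q$ for a curve, and is therefore uniform. The function $\varphi$ evaluates the answer there. It returns $\bot$ if the answer is malformed or gives two values to $y$.

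Completeness is clear. Suppose that strategies for a negative instance lose with probability below a small constant $\gamma$. The low-degree test [Arora et al. 1998] says that a function failing the line test with probability $\delta$, below an absolute constant, is $2\delta$-close to a polynomial of degree at most $m$. So $F'$ is $4\gamma$-close to such a polynomial. The verifier rejects that polynomial with probability at least $1/2$. In that event, a well-formed curve answer differs from it at $9/10$ or more of the parameters. The curve test thus fails with probability at least $9/20-4\gamma>2\gamma$, a contradiction. □

### 2.2 Diagrams

A *diagram* $G$ is a finite directed acyclic graph whose nodes are *chance nodes* or *decisions*, together with a family of node sets called *scopes*. All parents of a decision are chance nodes, and the decision *sees* them.

We write $\mathrm{Pa}(v)$ for the parents of $v$, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ for its *family*. The set $\mathrm{An}(A)$ of ancestors of $A$ includes $A$. A chance node is *hidden from* $A$ if no decision in $\mathrm{An}(A)$ sees it. A *chance path* is a directed path of chance nodes, possibly a single node.

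A *trail* is a simple path whose arcs may point either way. An inner node is a *collider* if both its trail arcs point into it. All other nodes, including the ends, are *noncolliders*. A set $S$ *d-separates* two sets if every trail between them has a noncollider in $S$ or a collider outside $\mathrm{An}(S)$.

We use two standard facts. First, d-separation implies conditional independence in every distribution that factors according to the graph [Verma and Pearl 1988]. Second, some nondegenerate Gaussian distribution has exactly the conditional independences given by d-separation [Spirtes et al. 1993].

### 2.3 Policies, Representations, and Computational Questions

An *instance* $I$ of $G$ specifies a nonempty finite range for each node, a conditional distribution $p_X$ for each chance node $X$ given its parents, and a reward function for each scope. All numbers are rational. A *policy* gives each decision a function from the values it sees to its range. The *performance* of a policy is the expected sum of the rewards, and $\mathrm{val}(I)$ is the maximal performance. Randomization, even if shared, cannot increase this maximum.

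Flat instances are given by tables. In compressed instances the sizes of the ranges are in binary, and circuits output the table entries. The circuits are promised to describe distributions and to respect any stated bound on rewards.

The *exact policy existence problem* for $G$ asks, given $I$ and $\theta$, whether $\mathrm{val}(I)>\theta$. In the *$\varepsilon$-policy existence problem*, rewards lie in $[-1,1]$, and one must distinguish $\mathrm{val}(I)\ge\theta+\varepsilon$ from $\mathrm{val}(I)\le\theta$. Guessing and evaluating a policy puts both problems in NP for flat instances and in NEXP for compressed ones. We call $G$ *hard* if, for some $\varepsilon>0$, the second problem is NP-hard and NEXP-hard, respectively.

### 2.4 Three Kinds of Diagram

Let $\sim$ be the least symmetric relation on nodes satisfying the following rules.

- **(R1)** If $u$ and $v$ lie in one scope, then $u\sim v$. Here $u=v$ is allowed.
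- **(R2)** If $v\sim C$ and the chance node $C$ is hidden from $v$, then $v\sim u$ for all $u\in\mathrm{Pa}(C)$.
- **(R3)** If $v\sim D$, $X\sim D$, and the decision $D$ sees $X$, then $v\sim X$.
- **(R4)** If $D\sim C$, the chance node $C$ is hidden from the decision $D$, and $Y\in\mathrm{An}(D)$ is a child of $C$, then $D\sim u$ for all $u\in\mathrm{Fa}(Y)$.

Informally, $u\sim v$ means that performance can be made to depend jointly on $u$ and $v$. A decision $D$ *wants* $v$ if $D\sim v$. It *needs* the wanted chance nodes that it sees, and *lacks* the wanted chance nodes that it does not see.

A *team* is a nonempty set of decisions that is connected under $\sim$. For a team $\mathcal U$, let $N(\mathcal U)$ be the set of nodes needed by all its members.

- A *bottleneck* is a decision $D$ and a node that $D$ lacks but that is not hidden from $D$.
- A *fork* is a team $\mathcal U$ and two chance nodes outside $N(\mathcal U)$ such that every member needs at least one of the two.
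- A *correlated fork* is a team $\mathcal U$ and a trail of chance nodes such that every member needs some noncollider, no noncollider is in $N(\mathcal U)$, and every collider has a chance path to $N(\mathcal U)$.

A diagram is *obstructed* if it has a bottleneck or a correlated fork, and *free* otherwise. A free diagram without a fork is *nested*. These conditions can be checked by finite search.

## 3. SKETCH OF PREVIOUS COMPLEXITY RESULTS

Papadimitriou and Tsitsiklis [1986] proved NP-hardness for two cooperating controllers. Mundhenk et al. [2000] classified many single-controller problems, Lusena et al. [2001] proved nonapproximability results for them, and Bernstein et al. [2002] proved that decentralized POMDPs are NEXP-complete. Controllers coupled only through their rewards were studied by Becker et al. [2004]. Each of these works concerns particular information structures.

For general diagrams, Lauritzen and Nilsson [2001] introduced *solubility*, a sufficient condition for optimizing one decision at a time. Parmentier et al. [2019] characterized it by the exactness of a linear relaxation. Mauá et al. [2012] gave an approximation scheme for growing diagrams with bounded treewidth and bounded ranges, a setting complementary to ours. The work of Blass and Gurevich [1986] on Henkin quantifiers is a logical antecedent of classifying information patterns by complexity.

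Van Merwijk et al. [2022] and Carey et al. [2024] study which observations can affect the optimum. Forcing a decision to report an observation, and placing a parity at each collider of a trail, are ideas from that literature. We use both in Section 4.

The closest algorithmic results concern *free games*, in which each player receives one independent question. Aaronson et al. [2014] and Brandão and Harrow [2013] approximate their values in quasi-polynomial time. Responding to a guessed sample goes back at least to Arora et al. [1999]; see also Lipton et al. [2003]. Liu and Zhang [2023] obtain quasi-polynomial planning under assumptions on observability and information sharing.

Our scheme allows overlapping observations, hidden states, forgetting, and observations whose distribution depends on the policy. It makes no assumption on the probabilities. We know of no earlier classification of additive approximability over all these diagrams.

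## 4. OBSTRUCTED DIAGRAMS

We first show that a reward can, in effect, be placed on every related pair. Each obstruction then encodes a projection game.

### 4.1 Adding Scopes

Say that $G'$ *reduces to* $G$ if an instance of $G'$ and a rational $\delta>0$ can be turned in polynomial time, in either representation, into an instance of $G$ whose value differs by at most $\delta$. The new rewards must be bounded in terms of the old bound, $\delta$, and the diagrams. Reductions compose. After rescaling rewards, they transfer hardness from $G'$ to $G$.

**Lemma 4.1.** *Let $A$ be a scope of $G$. Adding any of the following scopes gives a diagram that reduces to $G$.*

1. *A subset of $A$.*
2. *$A\cup\{X\}$, if a decision $D\in A$ sees $X$ and $\{X,D\}$ is a scope.*
3. *$\{Z,D\}$, if $A=\{C,D\}$, the decision $D$ sees $Z\ne C$, and there is a chance path from $C$ to $Z$ whose nodes other than $Z$ are hidden from $D$.*
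4. *$A\cup\mathrm{Fa}(Y)$, if $Y$ has a chance path to $A$ and $\mathrm{Fa}(Y)$ contains a chance node $C\in A$ that is hidden from $A$.*

*Proof.* Part 1 is immediate. For the rest, scale rewards into $[-1,1]$ and let $f$ be the reward on the added scope. We append components to the values of some nodes. Chance nodes generate their original components as before, ignoring the additions. Let $\omega$ denote all the random numbers they use for this.

(2) The action of $D$ now includes a claimed value of $X$. The scope $A$ pays $f$ using the claim, and $\{X,D\}$ charges $2$ if the claim is false. No other node reads the claim, so lying never helps and the value is unchanged.

(3) We use one-time authentication [Wegman and Carter 1981]. Write the value $z$ of $Z$ as a vector over $\mathbb F_2$. The node $C$ draws a uniform key $(a,b)$, which is copied along the path up to the predecessor of $Z$. The node $Z$ displays only the tag $\tau=\langle a,z\rangle+b$. The decision $D$ adds a claim $(z',\tau')$ to its action $d$. The scope $\{C,D\}$ pays $f(z',d)$ and charges $4$ unless $\tau'=\langle a,z'\rangle+b$.

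The value $z$ depends only on $\omega$. The action and claim depend only on $(\omega,\tau)$, which is independent of $a$. Given $(\omega,\tau)$, a claim with $z'\ne z$ therefore fails with probability $1/2$. So the expected payment is at most that of $f(z,d)$, with equality for truthful claims. Once the key is fixed, any new policy induces an old one, since whoever sees $\tau$ also sees $z$. The value is unchanged.

(4) Fix a small $\eta>0$. The node $Y$ tosses a coin that is heads with probability $\eta$. On heads it forms a nonzero bit string encoding the values of $\mathrm{Fa}(Y)$, and on tails the zero string. If $Y=C$, it appends this string to its value. Otherwise $C$ appends a uniform pad, $Y$ appends the sum of the string and the pad over $\mathbb F_2$, and this ciphertext is copied along the chance path to $A$. In both cases the scope $A$ recovers the string. It pays $f/\eta$ on heads and nothing on tails.

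Under any policy, the original values on $\mathrm{An}(A)$ are independent of the coin. Indeed, no decision there sees $C$. When $Y\neq C$, the values on $\mathrm{Fa}(Y)$ depend only on $\omega$, so the ciphertext is uniform and independent of $\omega$ and the coin. Hence the new performance equals the expected sum of the old rewards.

Conditioned on tails, the additions are merely shared randomness, so that expected sum is at most the old value. With $B$ scopes, the value thus increases by at most $2\eta B$. It cannot decrease, because a policy may ignore the additions. □

### 4.2 Bottlenecks and Correlated Forks

The next construction adapts the covering reduction of Feige [1998].

**Lemma 4.2.** *Suppose that $\{X,D\}$ is a scope, where $D$ is a decision. Suppose that a chance path leads from $X$ to a node seen by a decision $E\in\mathrm{An}(D)$, and that $D$ sees no node of this path. Then $G$ is hard.*

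*Proof.* Take a projection game. Call a pair in $\{1,2\}\times\mathbb Z_Q$ a *slot*. An action of $D$ is a slot together with an answer. With probability $1/2$, the value of $X$ is a uniform slot, which is *covered* by any action with that slot. Otherwise the value is $(x,y,h)$, where $(x,y)$ has law $\mu$ and $h:\mathbb F_2^\ell\to\mathbb F_2$ is a uniform affine function. This triple is covered by $(1,x,\alpha)$ if $\varphi(x,y,\alpha)\ne\bot$ and $h(\varphi(x,y,\alpha))=0$. It is covered by $(2,y,\beta)$ if $h(\beta)=1$. The reward is $0$ if the action covers $X$, and $-1$ otherwise.

Copy $X$ along the given path. Take a directed path from $E$ to $D$, stopping at the first node that $D$ sees. Give its nodes $2Q$ values each, and let its chance nodes copy their predecessors. Give all remaining nodes one value. Under any policy, $D$ uses at most $2Q$ actions.

Winning strategies supply one action per slot, and these cover every value of $X$. Then $E$ can send the appropriate slot, and the value is $0$.

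Conversely, suppose that at most $2Q$ actions leave $X$ uncovered with probability $\eta$. At most $4\eta Q$ slots have no action, and so at most that many have several. With probability at least $1-8\eta$, both $(1,x)$ and $(2,y)$ have unique answers. If these answers lose, $(x,y,h)$ is uncovered for at least a quarter of the $h$. In a negative instance, therefore, $\eta\ge(\gamma-8\eta)/8$, and the value is at most $-\gamma/16$. □

**Lemma 4.3.** *Either $G$ is hard, or the diagram obtained by adding all related pairs as scopes reduces to $G$.*

*Proof.* Add the pairs in the order of their derivation. Rules R1, R2, and R3 are handled by parts 1, 4, and 2 of Lemma 4.1, followed by taking subsets.

For R4, follow a directed path from $C$ through $Y$ toward $D$. Stop at the first chance node $Z$ that is not hidden from $D$. The path so far is a chance path. If $D$ does not see $Z$, Lemma 4.2 shows that the current diagram, and hence $G$, is hard. Otherwise part 3 adds $\{Z,D\}$, part 2 adds $\{C,Z,D\}$, and part 4 adds $\{C,Z,D\}\cup\mathrm{Fa}(Y)$. □

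**Lemma 4.4.** *Suppose that $G$ has a correlated fork and no bottleneck. Then it has one whose trail has ends $X\ne X'$ and whose team contains decisions $D_0\sim\cdots\sim D_k$ such that:*

1. *$D_0,\dots,D_{k-1}$ need $X$, and $D_1,\dots,D_k$ need $X'$;*
2. *$D_0$ sees no noncollider except $X$, and $D_k$ sees none except $X'$.*

*Proof.* Choose a correlated fork with a shortest trail. The definition excludes a one-node trail. Some member needs $X$ and no other noncollider, since otherwise the trail could start at the next noncollider. The same holds for $X'$. Take a shortest chain $D_0\sim\cdots\sim D_k$ in the team from a member of the first kind to one of the second.

Let $D_j$ be the first member not needing $X$, and let $Z$ be the noncollider nearest $X$ that it needs. The team $\{D_0,\dots,D_j\}$ and the subtrail from $X$ to $Z$ form a correlated fork. Thus $Z=X'$, so $D_j$ is of the second kind and $j=k$. Symmetry proves part 1.

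By R3, $D_0$ wants $X'$, and therefore lacks it. Walk from $X'$ toward $X$. Suppose that $D_0$ lacks the current noncollider, which is then hidden from $D_0$ because there is no bottleneck. If the next node is its parent, R2 applies. If the next node is its child, that child is an ancestor of a collider or of $X$, hence of $D_0$, and R4 applies. Either way $D_0$ wants the next noncollider, and so lacks it unless it is $X$. The argument for $D_k$ is symmetric. □

**Lemma 4.5.** *If $G$ contains the configuration of Lemma 4.4, and all related pairs of $G$ are added as scopes, the resulting diagram is hard.*

*Proof.* Take a projection game. Each node of the trail carries an element of $\mathbb Z_Q$. A node with no incoming trail arc draws its element uniformly, and a node with one copies its trail parent. A collider subtracts the element on the side of $X$ from the element on the side of $X'$.

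We make one exception, on the arc between $X$ and its neighbor. Across this arc, copying is replaced by the appropriate conditional distribution of $\mu$. Thus $X$ holds $x$, while the rest of the trail behaves as though $X$ held $y$, where $(x,y)$ has law $\mu$. Both directions of the arc are possible, because both marginals are uniform.

The vector $c$ of collider values is uniform and independent of $(x,y)$, and $X'$ holds $y+\sum_i c_i$. Copy each $c_i$, in a separate component, along a chance path to a node needed by the whole team. Give all other chance nodes, and all decisions outside the chain, one value.

The actions of $D_0,\dots,D_{k-1}$ consist of a claimed $x$ and an answer. An action of $D_k$ consists of claims for $c$ and for the element at $X'$, and an answer. Scopes on related pairs check the claims of $D_0$ and $D_k$, and check that $D_0,\dots,D_{k-1}$ act identically. The scope $\{D_{k-1},D_k\}$ recovers $y$ from the claims and checks that the answers win. Each scope pays $-1$ if one of its checks fails, and $0$ otherwise.

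Winning strategies give value $0$. Under any policy, $D_0$ acts on $(x,c)$ alone and $D_k$ on $(y,c)$ alone. For each fixed $c$ their answers are strategies in the game. In a negative instance the value is therefore at most $-\gamma$. □

**Theorem 4.6.** *For every obstructed diagram there is an $\varepsilon>0$ such that the $\varepsilon$-policy existence problem is NP-complete for flat instances and NEXP-complete for compressed instances.*

*Proof.* By Lemma 4.3 we may add all related pairs as scopes. If there is a bottleneck, apply Lemma 4.2 with a one-node path. Otherwise apply Lemmas 4.4 and 4.5. □

## 5. FREE DIAGRAMS

Imagine a manager who must act without knowing what her colleagues have seen. A short list of typical situations, with their responses, would serve her almost as well as their complete plans. We show that in a free diagram each colleague's part of the list can be prepared from what that colleague and the manager both know.

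Throughout this section $G$ is free, and a topological order of its nodes is fixed.

### 5.1 What Teams Know

For a team $\mathcal U$, let $W(\mathcal U)$ be the set of nodes wanted by some member, and $L(\mathcal U)$ the set lacked by some member. Put

$$\mathrm{CA}(\mathcal U)=\bigcap_{D\in\mathcal U}\mathrm{An}(D),\qquad K(\mathcal U)=\{\text{chance nodes in }\mathrm{CA}(\mathcal U)\}\setminus L(\mathcal U).$$

The set $K(\{D\})$ contains everything $D$ sees, needed or not. It lets us analyze arbitrary policies.

Two teams are *adjacent* if their union is a team. In that case

$$N(\mathcal U\cup\mathcal V)=N(\mathcal U)\cap N(\mathcal V),\qquad K(\mathcal U\cup\mathcal V)=K(\mathcal U)\cap K(\mathcal V).$$

**Lemma 5.1.** *Let $\mathcal U$ be a team.*

1. *Each chance node in $W(\mathcal U)$ is in exactly one of $N(\mathcal U)$ and $L(\mathcal U)$. Also $N(\mathcal U)\subseteq K(\mathcal U)$.*
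2. *If $C\in L(\mathcal U)$, then $\mathrm{Fa}(C)\subseteq W(\mathcal U)$. Every child $Y\in\mathrm{CA}(\mathcal U)$ of $C$ is a chance node with $\mathrm{Fa}(Y)\subseteq W(\mathcal U)$.*
3. *A directed path from $L(\mathcal U)$ to $K(\mathcal U)$ meets $N(\mathcal U)$, and stays in $L(\mathcal U)$ until it does.*
4. *If $\mathcal V$ is adjacent to $\mathcal U$, then $N(\mathcal V)\subseteq W(\mathcal U)$, and $X\sim X'$ for all $X\in N(\mathcal U)$ and $X'\in N(\mathcal V)$.*

*Proof.* Suppose a member needs $X$ and no member lacks it. By R3 its neighbors in the team want $X$, and so need it. Connectivity gives part 1.

If $D$ lacks $C$, then $C$ is hidden from $D$, as there is no bottleneck. Part 2 follows from R2 and R4.

The path in part 3 lies in $\mathrm{CA}(\mathcal U)$ and ends outside $L(\mathcal U)$, so parts 1 and 2 apply along it.

For part 4, there are $D\in\mathcal U$ and $E\in\mathcal V$ that are equal or related. Then $D\sim X'$, by definition or by R3, and R3 gives $X\sim X'$. □

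Let $G^\circ$ be the graph on the chance nodes with an arc $X\to Y$ whenever $G$ has $X\to Y$, or $X\to D\to Y$ for a decision $D$. Under every policy, the law of the chance nodes factors according to $G^\circ$. Call sets $K,K'$ *orthogonal* if $K\cap K'$ d-separates $K\setminus K'$ from $K'\setminus K$ in $G^\circ$.

**Lemma 5.2.** *If $\mathcal U$ and $\mathcal V$ are adjacent, then $K(\mathcal U)$ and $K(\mathcal V)$ are orthogonal.*

*Proof.* Put $\mathcal T=\mathcal U\cup\mathcal V$. If the claim fails, take a shortest trail violating it, from $X\in K(\mathcal U)\setminus K(\mathcal V)$ to $X'\in K(\mathcal V)\setminus K(\mathcal U)$. Its colliders are ancestors of $K(\mathcal T)$. By minimality, its inner noncolliders lie outside $K(\mathcal U)\cup K(\mathcal V)$. We show that $\mathcal T$ and this trail form a correlated fork.

Consider a trail arc $C\to Y$ pointing toward $X$. Following the arcs onward leads to a collider or to $X$, so $C,Y\in\mathrm{CA}(\mathcal U)$. Since $C\notin K(\mathcal U)$, we have $C\in L(\mathcal U)$. By Lemma 5.1(2), the arc does not pass through a decision, and $\mathrm{Fa}(Y)\subseteq W(\mathcal U)$. The symmetric statement holds for arcs pointing toward $X'$. Thus the trail is a trail of chance nodes in $G$. Each collider has a parent in $L(\mathcal T)$, and so has a chance path to $N(\mathcal T)$ by Lemma 5.1(3).

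Next we show that $X\in W(\mathcal U)$. This was just proved if the first arc points into $X$. Otherwise follow the arcs from $X$ until they reach a collider or $X'$.

- If they reach a collider, its other trail arc points toward $X$, so its family lies in $W(\mathcal U)$.
- If they reach $X'$, then $X'\in W(\mathcal V)\cap K(\mathcal V)=N(\mathcal V)\subseteq W(\mathcal U)$.

Now walk back to $X$. Every noncollider other than $X$ that lies in $W(\mathcal U)$ lies in $L(\mathcal U)$, so its parents lie in $W(\mathcal U)$. Hence $X\in W(\mathcal U)\cap K(\mathcal U)=N(\mathcal U)$.

Likewise $X'\in N(\mathcal V)$, so every member of $\mathcal T$ needs an end of the trail. No noncollider is in $N(\mathcal T)\subseteq K(\mathcal T)$. This is a correlated fork, contrary to freeness. □

Pairwise independence does not suffice for joint sampling in general, but pairwise d-separation does. The resulting structure is the lattice conditional independence of Andersson and Perlman [1993].

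**Lemma 5.3.** *Let $K_0,\dots,K_m$ be pairwise orthogonal, and fix a policy. From values $x_{K_0}$ and an independent random seed, one can generate values $x'$ on $\bigcup_iK_i$ with the conditional law given $x_{K_0}$, in such a way that each $x'_{K_i}$ depends only on $x_{K_0\cap K_i}$ and the seed.*

*Proof.* Take a centered nondegenerate Gaussian distribution whose conditional independences are the d-separations of $G^\circ$. Let $\Pi_K$ be the orthogonal projection onto the span of the variables in $K$. These variables are linearly independent, so $K$ and $K'$ are orthogonal exactly when $\Pi_K$ and $\Pi_{K'}$ commute. In that case

$$\Pi_{K\cap K'}=\Pi_K\Pi_{K'},\qquad \Pi_{K\cup K'}=\Pi_K+\Pi_{K'}-\Pi_K\Pi_{K'}.$$

Consequently, all sets generated from the $K_i$ by unions and intersections are pairwise orthogonal.

Return to the law under the given policy. For nonempty $S\subseteq\{0,\dots,m\}$, let the *cell* of $S$ consist of the nodes that lie in $K_i$ exactly for $i\in S$. Orthogonality of $\bigcap_{i\in S}K_i$ and $\bigcup_{i\notin S}K_i$ has the following consequence. Given the cells of the proper supersets of $S$, the cell of $S$ is independent of the union of all cells whose index sets are not contained in $S$.

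Keep the given values on the cells with $0\in S$. Generate the other cells in order of decreasing $|S|$. Draw each from its conditional law given the cells of its proper supersets, using a separate part of the seed. By the preceding paragraph this produces the right joint law. A cell within $K_i$ consults only other cells within $K_i$. □

### 5.2 Agents and Terms

The algorithm maintains a set of *live agents* and a list of *terms*. An agent has a finite set of actions and a team. We apply $N$, $W$, $L$, $K$, $\mathrm{CA}$, and adjacency to agents through their teams. Initially the agents are the decisions, with $D$ having team $\{D\}$. Agents created later are *advisers*. A term is a function of some chance nodes and live agents. Initially the terms are the rewards.

A *profile* consists of a policy for $G$ and a rule for each live adviser, such that every live agent $U$ reads only nodes in $K(U)$. A decision, of course, also reads only its parents. The policy determines the law of the chance nodes, and the *value* of the profile is the expected sum of the terms. A profile is *lean* if every live agent $U$ reads only $N(U)$. Initially every policy is a profile.

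A term is *coherent* if

- its agents are pairwise adjacent;
- its chance arguments lie in $W(U)$ for each of its agents $U$; and
- any two of its chance arguments, equal or not, are related.

It is *reduced* if, moreover, each chance argument lies in $N(U)$ for one of its agents $U$. By Lemma 5.1(4), this last condition and pairwise adjacency together imply coherence. The initial terms are coherent by R1. The *support* of a term consists of its chance arguments and the sets $N(U)$ of its agents.

**Lemma 5.4.** *Let $f$ be a coherent term, and suppose that all decisions that are ancestors of its support are live. A bounded number of weighted averages turns $f$ into a reduced term with the same expectation under every profile. The teams of some decisions may be enlarged, but the sets $N(U)$ and the set of profiles are unchanged.*

*Proof.* Let $A$ denote $\mathrm{An}(\bigcup_UK(U))$, where $U$ ranges over the current agents of $f$.

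*First phase.* While some chance argument lies outside $A$, let $C$ be the last one in topological order. Every other argument is a function of nondescendants of $C$. We may therefore average over $C$ using $p_C$, replacing the argument $C$ by its parents.

The term stays coherent. The node $C$ is hidden from each chance argument and from each of its own parents. So R2 relates its parents to the chance arguments, and then to each other. For each agent $U$ we have $C\in L(U)$, whence $\mathrm{Pa}(C)\subseteq W(U)$. The phase ends because nodes are replaced by earlier ones.

*Second phase.* Now all chance arguments lie in $A$. Let $H$ consist of the nodes of $A$ that lie in $L(U)$ for every agent $U$ of $f$. Let $J$ consist of the nodes of $A$ whose families meet $H$.

Take $Y\in J$, and an agent $V$ of $f$ with $Y\in\mathrm{An}(K(V))$. By Lemma 5.1(3), $Y$ is a chance node with a chance path to some $Z\in N(V)$. We claim that

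$$\mathrm{Fa}(Y)\subseteq W(U)\quad\text{for every agent }U\text{ of }f.\tag{1}$$

If $Y\in\mathrm{CA}(U)$, this is Lemma 5.1(2). Otherwise no node on the path from $Y$ to $Z$ is in $N(U)$. Since $Z\in W(U)$, walking backward shows that the entire path lies in $L(U)$, and (1) follows.

The law on the ancestral set $A$ is a product of one factor per node. The only factors involving $H$ are the $p_Y$ with $Y\in J$. The agents of $f$ read only nodes of $A\setminus H$. Thus, under every profile, the conditional expectation of $f$ given $A\setminus H$ is

$$f'=\frac{\sum_{x_H}f\prod_{Y\in J}p_Y}{\sum_{x_H}\prod_{Y\in J}p_Y},\tag{2}$$

with $0/0=0$. By (1) and Lemma 5.1(1), each chance argument of $f'$ lies in some $N(U)$.

It remains to make the agents of $f'$ adjacent. A new agent $E$ is a parent of some $Y\in J$. With $V$ as above, $E\in W(V)\cap\mathrm{CA}(V)$. Enlarge the team of $E$ by the team of $V$. Lemma 5.1(2) gives $\mathrm{Pa}(E)\subseteq K(V)$, so $E$ may still read the same nodes. Also $N(E)\subseteq W(V)\cap K(V)=N(V)$, so $N(E)$ is unchanged. Every new agent's team now contains an old agent's team, and $f'$ is reduced.

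Every decision introduced in either phase is an ancestor of the original support, and so is live. Enlarging teams without changing $N$ leaves other coherent or reduced terms coherent or reduced. □

### 5.3 Flat Representations

Order sets of chance nodes by declaring the larger of two sets to be the one containing the last node of their symmetric difference. This order extends inclusion. The *rank* of an agent $U$ is $(N(U),|K(U)|)$, ordered lexicographically.

Begin by reducing every term. Then repeat the following *elimination step*, with a sample size $t$, until no agent is live.

1. Choose a live agent of maximal rank, and write $M$ and $K$ for its sets $N$ and $K$. Among the agents with these same two sets, let $T$ be its connected component under sharing a term. The union $\mathcal T$ of their teams is a team with $N(\mathcal T)=M$ and $K(\mathcal T)=K$. Let $f_1,\dots,f_r$ be the terms involving $T$.

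2. For every $j$ and every agent $V\notin T$ of $f_j$, create an adviser whose team is the union of $\mathcal T$ and the team of $V$. Its action is a list of $t$ *records*, each consisting of values for $N(V)$ and an action of $V$.

3. The true values $x_M$ and the $s$th records of the advisers for $f_j$ specify every argument of $f_j$ except the joint action $a$ of $T$. (In case of conflict, prefer $x_M$, and then the first adviser.) Call the resulting function $f_{j,s}(a)$. Let $\hat a$ be the first maximizer of
$$\frac1t\sum_{s=1}^t\sum_{j=1}^r f_{j,s}(a).\tag{3}$$
This is a function of $x_M$ and the actions of the new advisers.

4. Substitute $\hat a$ for the actions of $T$ in each $f_j$, leaving the other arguments as they were. Remove $T$ from the live agents, and reduce the substituted terms.

The advisers may submit any records they like. The terms still measure the true consequences of $\hat a$, so misleading advice cannot inflate the value.

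**Lemma 5.5.** *The elimination step is well defined, and every new adviser has smaller rank than the agents in $T$. Suppose there are $B$ terms, each bounded by $1$ in absolute value, and that $T$ has $R$ joint actions. Then:*

1. *every lean profile after the step yields a lean profile before it with the same value;*
2. *every profile before the step yields a profile after it whose value is smaller by at most $2B\sqrt{2\ln(2R)/t}$.*

*Proof.* An adviser for $V$ has the sets $M\cap N(V)$ and $K\cap K(V)$. If the first equals $M$, then maximality gives $N(V)=M$ and $|K(V)|\le|K|$. Since $V\notin T$, we have $K(V)\ne K$, so the second set is smaller than $K$. Thus the adviser has smaller rank. Lemma 5.4 never raises a rank, so the maximal rank never increases.

The substituted terms are coherent by Lemma 5.1(4), because every new adviser's team contains $\mathcal T$. We must check the other hypothesis of Lemma 5.4. If $M$ is empty, all supports are empty. Otherwise let $Z$ be the last node of $M$. The supports of all terms, before and after substitution, contain no node later than $Z$. Every decision eliminated now or earlier needs a node no earlier than $Z$, and so itself comes after $Z$. Hence

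$$\text{no eliminated decision is an ancestor of a support.}\tag{4}$$

Lemma 5.4 applies, and it suffices to prove parts 1 and 2 for the substituted terms.

(1) In a lean profile the new advisers read only nodes of $M$, so $\hat a$ is a function of $x_M$. Let the agents of $T$ follow this function. Under a lean profile every term is a function of its support. By (4), the change of policy does not affect the law of any support. The two values are equal.

(2) Keep the policy of the given profile, and hence the law of the chance nodes. Keep also the rules of all agents outside $T$. Define

$$\Phi(x_K,a)=\mathbb E\Big[\sum_j f_j\ \text{with }a\text{ in the arguments for }T\ \Big|\ x_K\Big].$$

The agents in $T$ read only $K$, so the old expectation of these terms is at most $\mathbb E\max_a\Phi(x_K,a)$.

For each $j$, the set $K$ and the sets $K(V)$ of the other agents of $f_j$ are pairwise orthogonal by Lemma 5.2. For each $j$ and $s$, draw a sample $x'$ by Lemma 5.3, with $K_0=K$ and an independent seed. As its $s$th record, the adviser for $f_j$ and $V$ submits $x'_{N(V)}$ and the action that $V$ takes on $x'_{K(V)}$. For fixed seeds this depends only on $x_{K\cap K(V)}$, so it is a permitted rule.

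Given $x_K$, expression (3) is an average of $t$ independent variables in $[-B,B]$ with mean $\Phi(x_K,a)$. By Hoeffding's maximal inequality, its largest deviation over the $R$ choices of $a$ has expectation at most $B\sqrt{2\ln(2R)/t}$. Choosing $\hat a$ loses at most twice this deviation. Since $\hat a$ depends only on $x_K$ and the seeds, the new expectation of the terms is $\mathbb E\,\Phi(x_K,\hat a)$. Some fixed choice of seeds does at least as well as the average. □

**Theorem 5.6.** *For every free diagram there is a constant $c$ with the following property. Given a flat instance $I$ of size $n$ with rewards in $[-1,1]$, and $0<\varepsilon\le1/2$, one can deterministically compute a policy of performance at least $\mathrm{val}(I)-\varepsilon$ in time $2^{O((\varepsilon^{-1}\log n)^c)}$.*

*Proof.* Each step removes an agent of maximal rank and creates finitely many agents of smaller rank. So the procedure ends. Its sequence of teams and argument sets depends only on $G$. The numbers of steps and agents are therefore constants. The number of terms does not change, and substitution and averaging keep every term in $[-1,1]$.

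Suppose all values and actions currently have at most $\ell$ bits. Taking $t=O(\ell/\varepsilon^2)$ makes the loss in Lemma 5.5(2) at most $\varepsilon$ divided by the number of steps. The new actions have $O(\ell^2/\varepsilon^2)$ bits. Initially $\ell=O(\log n)$, so all lengths remain $(\varepsilon^{-1}\log n)^{O(1)}$. Every term can be tabulated in exact arithmetic within the stated time.

At the end the terms are reduced and have no agents, so they are constants. By Lemma 5.5(2), their sum is at least $\mathrm{val}(I)-\varepsilon$. Applying Lemma 5.5(1) backward constructs a policy whose performance is this sum. □

The constructed policy is lean, and an instance has finitely many policies. Letting $\varepsilon$ tend to zero gives a structural consequence.

**Corollary 5.7.** *Every instance of a free diagram has an optimal policy in which each decision reads only the nodes it needs.*

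### 5.4 Compressed Representations

**Theorem 5.8.** *For every free diagram and every $\varepsilon>0$, the $\varepsilon$-policy existence problem for compressed instances is in PH.*

*Proof.* Run the procedure with error $\varepsilon/4$, evaluating terms on demand. All values and actions have polynomial length. We maintain that each term is computable in polynomial time with an oracle in PH.

The maximizer of (3) can be found with one further level of the hierarchy. For averages we use the relativized theorem of Stockmeyer [1985]: a function in $\#\mathrm P^O$ can be approximated within any fixed relative error in deterministic polynomial time with a $\Sigma_2^{p,O}$ oracle. Each weight in Lemma 5.4 is computable in polynomial time, and is zero or at least $2^{-\mathrm{poly}(n)}$. Add $2$ to the term, and round the summands to polynomially many bits. The numerator and denominator of (2) are then, up to scaling, such counting functions. The averages of the first phase are handled in the same way. Each average can thus be computed within any fixed additive error $\delta$, and truncated to $[-1,1]$.

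The computed average is a definite function of the same arguments. Using it changes the value of any profile by at most $\delta$, and Lemmas 5.4 and 5.5 apply to the terms so obtained. There are constantly many operations. For small enough $\delta$, the final constant is within $\varepsilon/3$ of $\mathrm{val}(I)$, and it is computed at a fixed level of PH. □

## 6. SOME SPECIAL CASES

### 6.1 Polynomial Time

Sampling is required only when interacting agents have incomparable needs.

**Theorem 6.1.** *For every nested diagram, an optimal policy for a flat instance can be computed in polynomial time.*

*Proof.* Adjacent teams have sets $N$ that are comparable under inclusion, since otherwise their union has a fork. By Corollary 5.7 it suffices to optimize over lean profiles.

Reduce all terms, and modify the elimination step as follows. Let $M$ be the largest set $N(U)$ of a live agent. Let $T$ be a connected component, under sharing a term, of the agents with $N(U)=M$, and let $\mathcal T$ be the union of their teams. Every other agent $V$ in the terms $f_1,\dots,f_r$ involving $T$ has $N(V)\subseteq M$. All chance arguments of these terms therefore lie in $M$.

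Replace these terms by the single term $\max_a\sum_jf_j$, where $a$ is the joint action of $T$, and remove $T$. Enlarge the team of each such $V$ by $\mathcal T$. This preserves $N(V)$ and makes the new term coherent. In a lean profile the maximizer is a function of $x_M$, and (4) holds as before. So the best lean value is unchanged, and Lemma 5.4 reduces the new term.

There are constantly many steps and no action set grows. All tables and numbers have polynomial size. □

**Theorem 6.2.** *If a diagram has a fork, its exact policy existence problem is NP-complete for flat instances and NEXP-complete for compressed instances. Assuming ETH, there is an $\varepsilon>0$ for which its flat $\varepsilon$-policy existence problem is not in P.*

*Proof.* The claims hold for hard diagrams, so by Lemma 4.3 we may add all related pairs as scopes. Let $X,X'$ be the nodes of the fork. Take a shortest chain $D_0\sim\cdots\sim D_k$ in its team from a member not needing $X'$ to a member not needing $X$. The inner members need both. By R3, $D_0$ wants $X'$ and so does not see it. Likewise $D_k$ does not see $X$.

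Make $X$ and $X'$ independent and uniform, and use the checks of Lemma 4.5 with no colliders. The last check can apply any predicate to the questions and answers, so any two-player free game can be encoded. If the game can be won with probability $w$ and no more, the instance has value $w-1$.

Under ETH there is a constant error within which the value of a free game of size $n$ cannot be approximated in polynomial time. Indeed, time $n^{\tilde\Omega(\log n)}$ is required [Aaronson et al. 2014]. This proves the second claim.

For the first, ask the questions of a projection game independently, and accept automatically when $\mu(x,y)=0$. The value is $0$ for positive instances and at most $-1/Q^2$ for negative ones. Apply the reductions with $\delta=1/(4Q^2)$. □

### 6.2 Markov Decision Processes

A POMDP of fixed horizon has states $S_t$, observations $O_t$, and decisions $D_t$. Its arcs include $S_t\to O_t$ and $S_t,D_t\to S_{t+1}$, and its scopes are $\{S_t,D_t\}$. The policy type determines what $D_t$ sees.

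- In an unobservable process no decision sees anything, so the diagram is nested.
- For a fully observable process under time-dependent policies, omit $O_t$ and let $D_t$ see $S_t$. Every related pair lies in some $\{S_t,D_t,S_{t+1}\}$. There is no bottleneck and all teams are singletons, so the diagram is nested.
- For a POMDP under history-dependent policies, $D_t$ sees $O_1,\dots,O_t$. Each decision sees everything its ancestors see, so there is no bottleneck. If each member of a team needs one of several observations, the earliest one needed is seen by all, and hence needed by all. The diagram is nested.
- For a POMDP under time-dependent policies, $D_t$ sees only $O_t$. Rules R2 and R4 give $D_2\sim S_1$ and $D_2\sim O_1$. This is a bottleneck, already at horizon two.

The last case is also the only one of the four for which Mundhenk et al. [2000] found the compressed short-horizon problem to be NEXP-complete.

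The classification also covers systems with many controllers. Consider several POMDPs with independent dynamics, each run by its own history-dependent controller. Add *supervisors*, whose actions affect only rewards. Each supervisor sees an initial segment, possibly empty, of the observations of each process. Rewards may depend jointly on all states, observations, and actions.

**Corollary 6.3.** *Fix the number of processes, the horizon, and the supervisors' observation patterns. With rewards in $[-1,1]$, these systems can be solved within any fixed additive error in quasi-polynomial time when flat. When they are compressed, the $\varepsilon$-policy existence problem is in PH.*

*Proof.* A decision sees everything seen by the decisions among its ancestors, so there is no bottleneck. A trail of chance nodes lies within one process. Suppose each member of a team needs a noncollider on it. These needed nodes are observations, and the earliest is seen by every member. By Lemma 5.1(1), whose proof holds in any diagram, it is needed by every member. So there is no correlated fork, and Theorems 5.6 and 5.8 apply. □

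Independence matters here. If two decisions $D,D'$ see separate observations $O\leftarrow S\to O'$ of one hidden state and have the scope $\{S,D,D'\}$, then that trail is a correlated fork.

## 7. DISCUSSION AND OPEN QUESTIONS

For fixed diagrams, the difficulty of approximate planning follows a pattern. Controllers may have different and overlapping information, and the problem remains approximable provided that the relevant differences are independent given what they share. Hardness comes from relevant information that must be signaled, or that is correlated across controllers without being common to them.

The exponent in Theorem 5.6 grows quickly with the diagram, and we have not determined the best exponent. It would be useful to know for which families it stays bounded as the horizon grows. For compressed instances, Aaronson et al. [2014] place free games in the class AM. Does Theorem 5.8 hold with AM in place of PH?

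Two features lie outside the classification. One is stationarity, which forces several decisions to use the same rule. The other is an arc from one decision to another, which guarantees that an action is observed without noise. Such an arc can be routed through a chance node, and our algorithms apply if the resulting diagram is free. If it is obstructed, however, the hard instances may use noise that the original diagram forbids.

## REFERENCES

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. 2014. AM with multiple Merlins. In *Proc. 29th IEEE Conference on Computational Complexity*.

Andersson, S. and Perlman, M. 1993. Lattice models for conditional independence in a multivariate normal distribution. *Annals of Statistics 21*.

Arora, S., Karger, D., and Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences 58*.

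Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM 45*.

Babai, L., Fortnow, L., and Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity 1*.

Becker, R., Zilberstein, S., Lesser, V., and Goldman, C. 2004. Solving transition independent decentralized Markov decision processes. *Journal of AI Research 22*.

Bernstein, D., Givan, R., Immerman, N., and Zilberstein, S. 2002. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research 27*.

Blass, A. and Gurevich, Y. 1986. Henkin quantifiers and complete problems. *Annals of Pure and Applied Logic 32*.

Brandão, F. and Harrow, A. 2013. Quantum de Finetti theorems under local measurements with applications. In *Proc. 45th ACM Symposium on Theory of Computing*.

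Carey, R., Lee, S., and Evans, R. 2024. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM 45*.

Lauritzen, S. and Nilsson, D. 2001. Representing and solving decision problems with limited information. *Management Science 47*.

Lipton, R., Markakis, E., and Mehta, A. 2003. Playing large games using simple strategies. In *Proc. 4th ACM Conference on Electronic Commerce*.

Liu, X. and Zhang, K. 2023. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705.

Lusena, C., Goldsmith, J., and Mundhenk, M. 2001. Nonapproximability results for partially observable Markov decision processes. *Journal of AI Research 14*.

Mauá, D., de Campos, C., and Zaffalon, M. 2012. The complexity of approximately solving influence diagrams. arXiv:1210.4890.

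Mundhenk, M., Goldsmith, J., Lusena, C., and Allender, E. 2000. Complexity of finite-horizon Markov decision process problems. *Journal of the ACM 47*.

Papadimitriou, C. and Tsitsiklis, J. 1986. Intractable problems in control theory. *SIAM Journal on Control and Optimization 24*.

Parmentier, A., Cohen, V., Leclère, V., Obozinski, G., and Salmon, J. 2019. Integer programming on the junction tree polytope for influence diagrams. arXiv:1902.07039.

Spirtes, P., Glymour, C., and Scheines, R. 1993. *Causation, Prediction, and Search.* Springer-Verlag.

Stockmeyer, L. 1985. On approximation algorithms for #P. *SIAM Journal on Computing 14*.

van Merwijk, C., Carey, R., and Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. arXiv:2202.11629.

Verma, T. and Pearl, J. 1988. Causal networks: Semantics and expressiveness. In *Proc. 4th Workshop on Uncertainty in Artificial Intelligence*.

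Wegman, M. and Carter, J. 1981. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences 22*.
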